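# A note on the Hölder exponent of partial calmness for bilevel optimization problems with linear lower level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearity of the lower level problem in the follower's variable does not imply partial calmness. We ask how much of this property survives. Suppose that the cost vector and the constraint matrix are polynomials of degree $d$ in $n$ leader variables, that the follower has $m$ variables, and that Slater's condition holds. We prove that a root of order $O_n((dm)^n)$ of the follower's optimality gap is an exact penalty for *every* Lipschitz continuous right-hand side. This order cannot be improved, and for $n=1$ the best exponent is $dm+1$. For affine data, we determine the growth of the best exponent in all dimensions. It is polynomial as soon as one player has a fixed number of variables.

**MSC:** 49J53, 90C31, 14P10

## 1 Introduction

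This note deals with the bilevel optimization problem
$$\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\},\tag{BPP}$$
where $F\colon\mathbb R^n\times\mathbb R^m\to\mathbb R$ is locally Lipschitz continuous, $X\subset\mathbb R^n$ is closed, and
$$S(x):=\operatorname*{argmin}_y\{c(x)^\top y\mid A(x)+B(x)y\le0\}\tag{1}$$
for continuous maps $c$, $A$, $B$ with values in $\mathbb R^m$, $\mathbb R^q$, $\mathbb R^{q\times m}$. We write $\Gamma(x)$ for the feasible set of (1), $\varphi(x)$ for its optimal value, and
$$\gamma(x,y):=c(x)^\top y-\varphi(x)$$
for the follower's optimality gap. Partial calmness, introduced by Ye and Zhu (1995), means that $\gamma$ is a locally exact penalty function.

Mehlitz, Minchenko, and Zemkoho (2020) showed that partial calmness holds whenever $c$ and $B$ are constant, whatever the right-hand side $A$ may be. They also refuted the claim of Dempe and Zemkoho (2013) that $c$ and $B$ may vary. Their positive results for varying data, like those of Mehlitz and Minchenko (2020), need conditions of constant rank type. This suggests a question which seems not to have been asked. *If $c$ and $B$ vary, is some root $\gamma^{1/\ell}$ still an exact penalty regardless of the right-hand side, and how large must $\ell$ be?*

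Fractional penalties for subanalytic problems go back to Luo, Pang, Ralph, and Wu (1996). Explicit exponents for polynomial systems are given by Kollár (1999), Kurdyka and Spodzieja (2014), Li, Mordukhovich, and Phạm (2015), Li et al. (2018), and Basu and Mohammad-Nezhad (2024). These results need all data to be tame, so they do not cover a general Lipschitzian or even smooth $A$. Moreover, when applied to the optimality system of (1) with affine data, they give exponents which are exponential in $n+m$.

Under Slater's condition and for polyhedral $X$, we obtain the following answers. The lower bounds assume $m\ge2$.

* If $c$ and $B$ are polynomial of degree at most $d$, then $\ell=C_n(dm)^n$ works for all locally Lipschitz continuous $A$ and all $q$. No exponent below $(dm/n)^n$ works in general.
* For $n=1$, the best exponent is exactly $dm+1$.
* If $c$, $A$, and $B$ are affine, the best exponent lies between $\rho^\nu$ and $(C_0\rho)^\nu$. Here $\nu:=\min\{n,m\}$, $\rho:=\lfloor(n+m)/\nu\rfloor$, and $C_0$ is an absolute constant.

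The main tool is a rounding theorem for real polynomials, which strengthens the effective Łojasiewicz inequality. It moves $x$ to a point where each minor of the lower level data either vanishes or is much larger than the distance moved. The right-hand side plays no role in this step.

Section 2 fixes notation and states the facts we quote. Section 3 relates exact penalization to rounding and proves the rounding theorem. Lipschitzian right-hand sides and the counterexamples are treated in Section 4, and affine data in Section 5. Section 6 contains closing remarks.

## 2 Notation

Unless indicated otherwise, $\|\cdot\|$ is the maximum norm. The letter $C$ denotes positive constants which do not depend on the points under consideration. The feasible set of (BPP) is denoted by $M$. *Slater's condition* holds at $\bar x$ if $A(\bar x)+B(\bar x)\hat y<0$ for some $\hat y$. For a finite set $\mathcal P$ of real polynomials on $\mathbb R^n$ with $1\in\mathcal P$, we put
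$$\mu(x):=\min\{|p(x)|\mid p\in\mathcal P,\ p(x)\neq0\}\in(0,1].$$

A *variety* is the complex zero set of a family of real polynomials. In Sections 2 and 3, irreducibility, components, and function fields $\mathbb R(W)$ are understood over $\mathbb R$. Dimension and degree are those of the complex set. A polynomial *vanishes on* $W$ if it does so identically. Besides Bézout's inequality and the analytic curve selection lemma, we use four known facts.

* **(F1)** If $W$ is irreducible of dimension $r$, the restrictions to $W$ of the polynomials of degree at most $T$ form a space of dimension at most $\deg W\binom{T+r}{r}$ (Chardin, 1989).
* **(F2)** Let polynomials $f_1,\dots,f_k$ in $k$ variables over an algebraically closed field have an isolated common zero $w^0$, and write $f_i=\sum_ja_{ij}(w_j-w_j^0)$. Then $\det(a_{ij})$ is nonzero in the local algebra of $(f_1,\dots,f_k)$ at $w^0$ (Wiebe, 1969).
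* **(F3)** Let $W$ be irreducible of dimension $r$, and let $f$ not vanish on $W$. The divisor $\sum e_{W'}W'$ of $f$ on $W$ satisfies $\sum e_{W'}\deg W'\le\deg f\cdot\deg W$. Its push-forward under a finite map $W\to\mathbb C^r$ is the divisor of the norm of $f$ (Fulton, 1998, Proposition 1.4 and Section 8.4).
* **(F4)** Let a lattice polytope $P\subset\mathbb R^N_+$ contain the standard simplex. The monomials with exponents in $P$ embed $\mathbb C^N$ as a closed variety of degree at most $N!\operatorname{vol}P$ (Kouchnirenko, 1976).

## 3 Partial calmness and rounding

**Definition 3.1.** Fix $\ell\ge1$ and $(\bar x,\bar y)\in M$.

(i) If $(\bar x,\bar y)$ is a local minimizer of (BPP), we call (BPP) *partially calm with exponent $\ell$* there if, for some $\kappa>0$, this point is a local minimizer of
$$\min_{x,y}\{F(x,y)+\kappa\,\gamma(x,y)^{1/\ell}\mid x\in X,\ y\in\Gamma(x)\}.$$

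(ii) The *error bound with exponent $\ell$* holds at $(\bar x,\bar y)$ if $\operatorname{dist}((x,y),M)\le C\gamma(x,y)^{1/\ell}$ for all nearby $(x,y)$ with $x\in X$ and $y\in\Gamma(x)$.

For $\ell=1$, property (i) is partial calmness. Unlike a uniformly weak sharp minimum condition, property (ii) allows $x$ to move.

**Lemma 3.2.** *At a local minimizer, (ii) implies (i).*

*Proof.* For $(x,y)$ close to $(\bar x,\bar y)$, all almost nearest points of $M$ are close to $(\bar x,\bar y)$ as well. Local optimality and Lipschitz continuity give $F(x,y)\ge F(\bar x,\bar y)-C\operatorname{dist}((x,y),M)$. ∎

**Remark 3.3.** When proving (ii), we may add the constraints $\|y-\bar y\|\le1$ to (1). By convexity, this leaves $M$ unchanged near $(\bar x,\bar y)$ and preserves Slater's condition. It does not increase $\gamma$. All proofs of error bounds below assume that these constraints are present.

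We first record how the constant in the error bound of Hoffman (1952) depends on the parameter.

**Lemma 3.4.** *In the setting of Remark 3.3, let $c$ and $B$ be polynomial, let $A$ be locally Lipschitz continuous, and let Slater's condition hold at $\bar x$. Let $\mathcal P$ contain $1$ and all minors of the matrix $\mathcal B(x)$ formed by the row $c(x)^\top$ and the rows of $B(x)$. Then $\varphi$ is Lipschitz continuous near $\bar x$, and*
$$\operatorname{dist}(y,S(x'))\le C\,\frac{\gamma(x,y)+\|x-x'\|}{\mu(x')}\tag{2}$$
*for all $x,x'$ near $\bar x$ and all $y\in\Gamma(x)$.*

*Proof.* At $x'$, the point $y$ violates the constraints by at most $C\|x-x'\|$. A convex combination with the Slater point therefore gives $y'\in\Gamma(x')$ with $\|y-y'\|\le C\|x-x'\|$. The feasible sets are uniformly bounded, so $\varphi$ is Lipschitz continuous and $\gamma(x',y')\le\gamma(x,y)+C\|x-x'\|$.

Let $z$ be the Euclidean projection of $y'$ onto $S(x')=\{z\in\Gamma(x')\mid c(x')^\top z\le\varphi(x')\}$. Then $y'-z=\mathcal B(x')^\top\xi$, where $\xi\ge0$ is supported on linearly independent rows active at $z$. Cramer's rule gives $\|\xi\|\le C\|y'-z\|/\mu(x')$. Since $y'$ is feasible, only the cost row can contribute a positive term to $\xi^\top\mathcal B(x')(y'-z)$. Hence $\|y'-z\|_2^2\le\|\xi\|\,\gamma(x',y')$, and (2) follows. ∎

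The function $\mu$ is discontinuous, and we need a point $x'$ near $x$ at which it is large. Two algebraic lemmas prepare the choice of $x'$. The first is in the spirit of Chardin and Philippon (1999).

**Lemma 3.5.** *Let $U\subset\mathbb C^n$ be a component of codimension $k\ge1$ of the zero set of real polynomials of degree at most $D$. Then there are real polynomials $G_1,\dots,G_k$ of degree at most $2n^3D$ which vanish on $U$ while some $k\times k$ minor of their Jacobian does not.*

*Proof.* Put $r:=n-k$, $\Delta:=\deg U$, and $T:=2n^3D$. Choose generic real coordinates $(u,v)\in\mathbb C^r\times\mathbb C^k$, and let $\Bbbk$ be an algebraic closure of $\mathbb R(u)$. Then $U$ defines $\Delta$ distinct points $v^1,\dots,v^\Delta\in\Bbbk^k$. They are isolated zeros of the given polynomials, viewed as polynomials in $v$, and hence of $k$ generic linear combinations $f_1,\dots,f_k$.

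Write $f_i(w)-f_i(v)=\sum_ja_{ij}(v,w)(w_j-v_j)$ with $\deg a_{ij}<D$, and put $\beta:=\det(a_{ij})$. Let $R_i$ be the local algebra of $(f_1(w),\dots,f_k(w))$ at $v^i$. By Cramer's rule, $\beta(v^j,w)(w-v^j)=0$ in $R_i^k$. For $j\ne i$, some entry of $w-v^j$ is a unit, so $\beta(v^j,w)=0$ in $R_i$. On the other hand, $\beta(v^i,w)\ne0$ by (F2). Applying a suitable linear functional on $R_i$ to $\beta(v,\cdot)$, we obtain $e_i\in\Bbbk[v]$ of degree at most $k(D-1)$ with $e_i(v^j)=\delta_{ij}$.

Multiplying the $e_i^2$ by affine functions shows that polynomials of degree at most $2kD$ attain arbitrary values and gradients at $v^1,\dots,v^\Delta$. Thus there are $(k+1)\Delta$ monomials in $v$ of degree at most $2kD$ for which these data are linearly independent over $\Bbbk$. We multiply them by monomials in $u$. It follows that the map $f\mapsto(f,\nabla_vf)|_U$ on real polynomials of degree at most $T$ has rank at least
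$$(k+1)\Delta\binom{T-2kD+r}{r}\ge(k+1)\Big(1-\frac{kr}{n^3}\Big)\Delta\binom{T+r}{r}>k\Delta\binom{T+r}{r}.$$

Suppose that the vectors $\nabla_vf|_U$, for $f$ of degree at most $T$ vanishing on $U$, do not span $\mathbb R(U)^k$. Then one of their entries is a fixed linear combination of the others. Deleting this entry does not change the kernel of the above map. By (F1), its rank is then at most $k\Delta\binom{T+r}{r}$, a contradiction. ∎

The next lemma makes no assumption on the degree of $W$.

**Lemma 3.6.** *Let $W\subset\mathbb C^n$ be irreducible and $D\ge1$. There are an irreducible variety $U\supset W$ of some codimension $k$, real polynomials $G_1,\dots,G_k$ vanishing on $U$, and a $k\times k$ minor $J_W$ of their Jacobian such that:*

*(a) every real polynomial of degree at most $D$ which vanishes on $W$ vanishes on $U$;*

*(b) $J_W$ does not vanish on $W$, and $\deg J_W\le(2n^4)^{n+1}D$.*

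*For $k=0$, we set $J_W:=1$.*

*Proof.* For $j=0,\dots,n+1$, put $T_j:=(2n^4)^jD$. Let $Z_j$ be the zero set of all real polynomials of degree at most $T_j$ which vanish on $W$. The largest dimension of a component of $Z_j$ containing $W$ is nonincreasing in $j$. So it agrees for two consecutive indices $j$ and $j+1$. A component $U\supset W$ of $Z_{j+1}$ of this dimension is then also a component of $Z_j$, and (a) holds.

If $k\ge1$, Lemma 3.5 gives $G_1,\dots,G_k$ and a minor $J_W$ of degree at most $T_{j+1}$ which does not vanish on $U$. Since $U\subset Z_{j+1}$, it cannot vanish on $W$. ∎

We come to the rounding theorem. The descent in Step 2 adapts the elimination method of Philippon (1986) and Brownawell (1988), which produces complex points. Lemma 3.6 allows us to return to a real point.

**Theorem 3.7.** *Let the polynomials in $\mathcal P$ have degree at most $D\ge1$. Put $E:=3(2n^4)^{n+1}D$ and $\ell:=2E^n$. For each compact cube $K\subset\mathbb R^n$, there is $C>0$ such that for all $x\in K$ and $\eta\in(0,1]$, some $x'\in\mathbb R^n$ satisfies*
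$$\|x-x'\|+\eta^\ell\le C\eta\,\mu(x').\tag{3}$$

*Proof.* Suppose that no constant works. Consider the bounded semialgebraic set of all $(x,\eta,\theta)\in K\times(0,1]^2$ with
$$\theta\,(\|x-x'\|+\eta^\ell)>\eta\,\mu(x')\quad\text{for all }x'\in\mathbb R^n.$$
It contains points with arbitrarily small $\theta$. By curve selection, it contains an analytic curve $(x(t),\eta(t),\theta(t))$ for small $t>0$, with $\theta(0)=0$. Testing with $x'=x(0)$ shows $\eta(0)=0$. To reach a contradiction, it suffices to prove (3) along this curve, with $C$ independent of $t$.

Let $\mathbb K$ be the algebraically closed field of convergent complex Puiseux series in $t$. We normalize its valuation by $\operatorname{ord}\eta=1$. The order of a vector is the least order of its entries.

*Step 1: a finite family of varieties.* For irreducible $W$, put
$$\mathcal F_W:=\{J_W^2\,p\mid p\in\mathcal P\text{ does not vanish on }W\}.$$
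These polynomials have degree at most $E$ and do not vanish on $W$. Let $\mathcal T$ be the smallest family which contains $\mathbb C^n$ and, along with $W$, all components of $W\cap\{f=0\}$ for $f\in\mathcal F_W$. This family is finite, and $\deg W\le E^{n-\dim W}$ for its members.

For generic real linear forms $\pi_1,\dots,\pi_n$ and each $W\in\mathcal T$ of dimension $r$, the map $\pi^r:=(\pi_1,\dots,\pi_r)$ is finite of degree $\deg W$ on $W$. Let $N_W(f)\in\mathbb R[u_1,\dots,u_r]$ be the associated norm of a polynomial $f$. Extend the evaluation $u\mapsto\pi^r(x)\in\mathbb K^r$ to the integral closure of $\mathbb R[u]$ in a Galois closure of $\mathbb R(W)$. This sends the conjugates of the generic point of $W$ to points $z_{W,1},\dots,z_{W,\deg W}\in W(\mathbb K)$ with
$$N_W(f)(\pi^r(x))=\prod_if(z_{W,i})\quad\text{for all }f.$$
By integrality, these points have nonnegative order. Put $s_{W,i}:=\operatorname{ord}(x-z_{W,i})\in[0,\infty]$.

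The points $z_{W,i}$ depend only on $\pi_1,\dots,\pi_r$. We choose the forms one after another from a product of open balls consisting of generic tuples. Avoiding finitely many proper subspaces each time, we ensure
$$\operatorname{ord}\pi_{r+1}(x-z_{W,i})=s_{W,i}\quad\text{whenever }\dim W=r<n.$$

Now let $r\ge1$, and let $f\in\mathcal F_W$ have the divisor $\sum e_{W'}W'$ on $W$. The push-forward of $W'$ under $\pi^r$ is the divisor of the characteristic polynomial $N_{W'}(u_r-\pi_r)\in\mathbb R[u_1,\dots,u_r]$. By (F3), $N_W(f)$ is a nonzero constant multiple of $\prod N_{W'}(u_r-\pi_r)^{e_{W'}}$. Taking orders at $\pi^r(x)$ gives
$$\sum_i\operatorname{ord}f(z_{W,i})=\sum_{W'}e_{W'}\sum_js_{W',j}.\tag{4}$$

*Step 2: descent.* Put
$$\sigma(W):=\frac1{\deg W}\sum_i\min\{s_{W,i},\ell\}.$$
Since $\sigma(\mathbb C^n)=\ell$, there is a member $W\in\mathcal T$ of least dimension $r$ with $\sigma(W)\ge2E^r-1$. Let $s:=\max_is_{W,i}\ge1$, and let $z$ be a point $z_{W,i}$ attaining this maximum. We claim that
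$$\operatorname{ord}f(x)\le\min\{s,\ell\}-1\quad\text{for all }f\in\mathcal F_W.\tag{5}$$

If $r=0$, then $z$ is constant and $f(z)\ne0$. Hence $\operatorname{ord}f(x)=0$, and (5) holds.

Let $r\ge1$, and suppose that $f$ violates (5). Then
$$\operatorname{ord}f(z_{W,i})\ge\min\{\operatorname{ord}f(x),s_{W,i}\}\ge\min\{s_{W,i},\ell\}-1.$$
So the left-hand side of (4) is at least $(2E^r-2)\deg W>0$. Since $\sum e_{W'}\deg W'\le E\deg W$, some $W'\in\mathcal T$ of dimension $r-1$ satisfies
$$\frac1{\deg W'}\sum_js_{W',j}\ge2E^{r-1}-1.$$
If all $s_{W',j}$ are at most $\ell$, the left-hand side equals $\sigma(W')$. Otherwise, $\sigma(W')\ge\ell/\deg W'\ge2E^{r-1}$. Both cases contradict the minimality of $r$, which proves (5).

*Step 3: a real point.* Evaluate all series at small $t>0$, and put $\delta:=\|x-z\|$ and $J:=|J_W(x)|$. By (5),
$$\delta+\eta^\ell\le C\eta J^2|p(x)|\quad\text{for all }p\in\mathcal P\text{ not vanishing on }W.\tag{6}$$
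The choice $p=1$ shows $J>0$ and $\delta/J^2\to0$.

Take $U$ and $G=(G_1,\dots,G_k)$ from Lemma 3.6. We construct a real point $x'\in U$ with $\|x-x'\|\le C\delta/J$. If $k=0$ or $\delta=0$, take $x':=x$. Otherwise, split the coordinates as $(u,v)$ so that $J_W=\det\partial_vG$, and write $x=(u_0,v_0)$. For complex $u$ with $\|u-u_0\|\le\delta$, consider the map
$$v\mapsto v-\partial_vG(x)^{-1}G(u,v)\quad\text{on the ball }\|v-v_0\|\le R\delta/J.$$
We have $\|\partial_vG(x)^{-1}\|\le C/J$, and $G(z)=0$ gives $\|G(u,v_0)\|\le C\delta$. The derivative of the map has norm at most $CR\delta/J^2$. For a large constant $R$ and small $t$, it is therefore a contraction of the ball into itself.

Its fixed point $\psi(u)$ depends continuously on $u$, and $\psi(u_0)$ is real. The graph of $\psi$ is connected and contains $z$. Along this graph $\partial_vG$ is invertible, so $\{G=0\}$ is locally a manifold of the same dimension as $U$. Hence the points of the graph which lie in $U$ form a nonempty, open, and closed subset. Thus $x':=(u_0,\psi(u_0))$ lies in $U$, as required.

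If $p\in\mathcal P$ vanishes on $W$, then $p(x')=0$ by Lemma 3.6(a). For every other $p\in\mathcal P$, estimate (6) and the boundedness of $J$ give $\|x-x'\|+\eta^\ell\le C\eta|p(x)|$. For small $t$, this implies $|p(x')|\ge|p(x)|/2$. So (3) holds along the curve. ∎

## 4 Partial calmness and Lipschitzian right-hand sides

We can now extend Theorem 4.1 of Mehlitz, Minchenko, and Zemkoho (2020) to varying $c$ and $B$.

**Theorem 4.1.** *Let $c$ and $B$ be polynomial of degree at most $d\ge1$, and let $A$ be locally Lipschitz continuous. Let $X$ be given by finitely many polynomial inequalities $p(x)\le0$ of degree at most $dm$. Fix $(\bar x,\bar y)\in M$ such that Slater's condition holds at $\bar x$. Then the error bound holds at $(\bar x,\bar y)$ with the exponent*
$$\ell=C_n(dm)^n,\qquad C_n:=2\cdot3^n(2n^4)^{n(n+1)}.$$
*If $n=1$, it holds with $\ell=dm+1$, even for arbitrary closed $X$. If $(\bar x,\bar y)$ is a local minimizer, then (BPP) is partially calm there with the same exponent.*

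*Proof.* Let $\mathcal P$ consist of $1$, the minors of $\mathcal B$, and the polynomials defining $X$. All of them have degree at most $dm$. Take $(x,y)$ near $(\bar x,\bar y)$ with $x\in X$, $y\in\Gamma(x)$, and $\gamma(x,y)>0$. Then $\eta:=\gamma(x,y)^{1/\ell}$ is small, since $\varphi$ is continuous. Theorem 3.7 gives $x'$ with
$$\|x-x'\|+\gamma(x,y)\le C\eta\,\mu(x')\le C\eta.$$
If a polynomial $p$ defining $X$ were positive at $x'$, we would have
$$\mu(x')\le p(x')-p(x)\le C\|x-x'\|\le C\eta\,\mu(x'),$$
which is impossible for small $\eta$. Hence $x'\in X$. By (2), $\operatorname{dist}(y,S(x'))\le C\eta$, and the error bound follows.

Let $n=1$, and let $\mathcal P$ consist of $1$ and the minors only. Then $\mu(x)\ge|x-\bar x|^{dm}/C$ near $\bar x$. Put $\eta:=\gamma(x,y)^{1/(dm+1)}$. Apply (2) with $x':=x$ if $|x-\bar x|\ge\eta$, and with $x':=\bar x$ otherwise. In both cases, $\operatorname{dist}((x,y),M)\le C\eta$.

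The last assertion follows from Lemma 3.2. ∎

The next example shows that the order $(dm)^n$ is needed, even for linear $F$ and $A$.

**Example 4.2.** Let $m\ge2$. Fix a lattice path from $(1,1)$ to $(n,m)$, each step of which raises one coordinate by one. To its steps we assign the functions
$$x_i^dy_j-x_{i+1}\ \text{ for }(i,j)\to(i+1,j),\qquad x_i^dy_j-y_{j+1}\ \text{ for }(i,j)\to(i,j+1).$$
Let $\mathcal G$ consist of these functions together with $y_1-x_1$ and $x_n^dy_m$. This is a two-player version of the classical monomial chains for Łojasiewicz exponents, see Kollár (1999). Let $g_*=x_i^dy_{m-1}-y_m$ be the function of the last step that raises $j$. Consider $F(x,y):=-y_1$, $X:=\mathbb R^n_+$, and
$$S(x):=\operatorname*{argmin}_y\{-g_*(x,y)\mid g(x,y)+g_*(x,y)\le0\ \text{ for all }g\in\mathcal G\}.$$
This has the form (1), and the $m$-th unit vector is a Slater point at $x=0$.

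The constraint for $g=g_*$ makes the lower level objective nonnegative, and $y=0$ is feasible for all $x\in X$. So $\varphi=0$ on $X$, and all functions in $\mathcal G$ are nonpositive on $M$. If $y_1>0$ at a point of $M$, then $x_1>0$, and positivity propagates along the path. This contradicts $x_n^dy_m\le0$. Hence the origin is a global minimizer.

For $t\in(0,1/2]$, put $x_1=y_1=t$, and define the other variables by setting the step functions to zero. Then $x_n^dy_m=t^e$ for some integer $e$. Now increase $y_m$ by $2t^e$. At the resulting point, $g_*=-2t^e$ and $g\le2t^e$ for all $g\in\mathcal G$. So this point is lower level feasible, with $\gamma=2t^e$ and $F=-t$. Consequently, partial calmness fails for every exponent $\ell<e$.

To estimate $e$, write $x_i=t^{a_i}$ and $a_{n+1}:=e$. Suppose that the path raises $j$ exactly $u_i$ times while its first coordinate equals $i$. Then
$$a_1=1,\qquad a_2=d(u_1+1)+1,\qquad a_{i+1}\ge d(u_i+1)a_i.$$
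Any nonnegative integers $u_i$ with sum $m-1$ can be prescribed. This has three consequences.

(a) If $n=1$, then $e=dm+1$.

(b) Choosing all $u_i\ge\lfloor(m-1)/n\rfloor$ gives $e\ge(d\lceil m/n\rceil)^n$.

(c) If $d=1$, we can achieve $e\ge\rho^\nu$. For $n\le m$, choose $u_1\ge\rho-2$ and $u_i\ge\rho-1$ for $i\ge2$. The case $m\le n$ follows because, for $d=1$, the definition of $e$ is symmetric in $x$ and $y$.

For instance, with $d=1$ and $n=m=10$, the alternating path gives the Fibonacci number $e=10946$.

Finally, we check three assumptions of Theorem 4.1.

**Example 4.3.** In each case below, the origin is a global minimizer at which partial calmness fails for *every* exponent.

(a) *Slater's condition cannot be dropped, even for affine data.* Let $X:=\mathbb R^2_+$, $F:=-y_1-y_2$, and
$$S(x):=\operatorname*{argmin}_y\{x_1y_1+y_2\mid0\le y_1\le x_2,\ y_2\ge-x_2,\ x_1y_2\ge0\}.$$
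Then $S(x)=\{0\}$ for $x_1>0$, and $S(x)=[0,x_2]\times\{-x_2\}$ for $x_1=0$. At $x=(\exp(-1/t),t)$ and $y=(t,0)$, we have $F=-t$ and $\gamma=t\exp(-1/t)$.

(b) *Continuity of $A$ is not enough.* Let $X:=[0,1/2]$, and let $\omega$ be continuous with $\omega(x)=1/\log(1/x)$ on $(0,1/2]$. Let the follower minimize $xy_1+y_2$ subject to $y_1\ge0$ and $y_2\ge\omega(x)$. Then $F:=-y_1y_2$ vanishes on $M$. At $y=(\omega(x),\omega(x))$, we have $F=-\omega(x)^2$ and $\gamma=x\,\omega(x)$.

(c) *Smoothness of $c$ is not enough.* Let $X:=\mathbb R_+$, and let the follower minimize $c(x)y$ over $y\ge0$, where $c(x):=\exp(-1/x^2)$ and $c(0):=0$. Then $F:=-xy$ vanishes on $M$. At $y=x$, we have $F=-x^2$ and $\gamma=x\,c(x)$.

Thus a flat function can destroy every exponent if it appears in $c$, while by Theorem 4.1 it cannot do so in $A$.

## 5 Partial calmness and affine data

The constant $C_n$ grows quickly. For affine data, another argument gives the correct growth in $n$ as well. It rests on a gradient inequality which combines the divisorial criterion of Lejeune-Jalabert and Teissier (2008) with the degree estimate of Ein and Lazarsfeld (1999). In this section, irreducibility is understood over $\mathbb C$.

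**Lemma 5.1.** *Let all components of an affine variety $W$ have degree at most $\Delta$. Let $s$, $z=(z_1,\dots,z_N)$, and $h=(h_1,\dots,h_N)$ be affine functions such that $\dot s=h^\top\dot z$ along every holomorphic curve in $W$. Then, on each compact subset of $W$, we have $|s|^{\Delta/(\Delta+1)}\le C\|h\|$ whenever $|s|$ is sufficiently small.*

*Proof.* We may assume that $W$ is irreducible and that $s$ is not constant on it. Then $r:=\dim W\ge1$, and $h$ is not identically zero. Let $W^+$ be the normalized blow-up of the projective closure of $W$ along the homogenized forms $h_j$. Let $\sum r_iE_i$ be its exceptional divisor and $H$ the pullback of a hyperplane.

Both $H$ and $L:=H-\sum r_iE_i$ are globally generated. They define a finite map to a product of projective spaces, so $H+L$ is ample. Consequently,
$$\Delta\ge H^r-L^r=\sum_ir_i\sum_{j=0}^{r-1}E_i\cdot H^j\cdot L^{r-1-j}\ge\sum_ir_i.$$

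From now on, we work over the affine part. Since $h=0$ on $E_i$, the function $s$ is constant there. Restricting to small $|s|$ discards those $E_i$ on which this constant is nonzero. For each remaining $E_i$, take a disc transversal to it at a general point. On this disc, $\dot s=h^\top\dot z$ vanishes to order at least $r_i$. Hence
$$\operatorname{ord}_{E_i}s\ge r_i+1\ge r_i(\Delta+1)/\Delta.$$
Let $g$ be a local equation of the exceptional divisor. Then $s^\Delta/g^{\Delta+1}$ has no polar divisor, so it is holomorphic by normality. Locally $|g|\le C\|h\|$, and the blow-up is proper. The claim follows by compactness. ∎

Recall that $\nu=\min\{n,m\}$ and $\rho=\lfloor(n+m)/\nu\rfloor\ge2$.

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. Let $c$, $A$, $B$ be affine and $X$ polyhedral. Fix $(\bar x,\bar y)\in M$ such that Slater's condition holds at $\bar x$. Then the error bound holds there with exponent $(C_0\rho)^\nu$, and so does partial calmness if $(\bar x,\bar y)$ is a local minimizer. For $m\ge2$, no exponent below $\rho^\nu$ has this property.*

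*Proof.* The lower bound is Example 4.2(c). We prove the error bound in three steps.

*Step 1: bilinear systems.* Take $(x,y)$ near $(\bar x,\bar y)$ with $x\in X$ and $y\in\Gamma(x)$, and put $\varepsilon:=\gamma(x,y)$. Choose an optimal multiplier $\lambda\ge0$ of (1) with at most $m$ nonzero entries. By duality, $\gamma(x,\cdot)=-\lambda^\top(A(x)+B(x)\,\cdot\,)$. Inserting the Slater point shows $\|\lambda\|\le C$.

Put $I:=\{i\mid\lambda_i>\sqrt\varepsilon\}$. Then $z=(x,y,\lambda_I)$ violates the system
$$x\in X,\quad A(x)+B(x)y\le0,\quad(A(x)+B(x)y)_I\ge0,\quad\lambda_I\ge0,\quad\pm(c(x)+B(x)_I^\top\lambda_I)\le0$$
by at most $C\sqrt\varepsilon$. Every solution of this system projects into $M$. We write the system as $g_i(z)\le0$, with $z\in\mathbb R^N$ and $N\le n+2m$, and call its last $2m$ inequalities *dual*. Only finitely many such systems occur.

*Step 2: a degree count.* Select at most $N+1$ of the functions $g_i$. Let $V$ be the set of complex pairs $(z,\omega)$ at which the selected functions have a common value $s$ and $\sum_i\omega_i=1$. With $h:=\sum_i\omega_i\nabla g_i(z)$, we have $\dot s=h^\top\dot z$ along curves in $V$. We now embed $V$ so that $s$, $z$, and $h$ become affine functions.

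Suppose $n\le m$. Introduce $n$ variables $\xi$ for the $x$-components of $h$, each defined by a quadratic equation. All $g_i$ and all other components of $h$ are separately affine in $x$ and in $w:=(y,\lambda_I,\omega,\xi)$. There are at most $4(n+m)$ variables in total. Apply (F4) to the product of the standard simplices for $x$ and $w$. Then $V$ is cut out by linear equations and $n$ quadrics, so its degree is at most $2^n\binom{4(n+m)}{n}$.

Suppose $m\le n$. Now introduce variables $\xi$ for the $y$- and $\lambda$-components of $h$ and for the entries of $c(x)+B(x)_I^\top\lambda_I$. This takes at most $3m$ quadratic equations. All remaining functions are separately affine in $y$ and in $w:=(x,\lambda_I,\omega,\xi)$, except for products $\lambda_i\omega_j$ where $j$ belongs to a dual inequality. These products involve at most $3m$ variables. We double the corresponding axes of the standard simplex for $w$ and apply (F4) to its product with the simplex for $y$. There are at most $2n+7m+1\le5(n+m)$ variables, so the degree is at most $8^m\cdot8^m\binom{5(n+m)}{m}$.

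In both cases, Lemma 5.1 applies with $\Delta:=64^\nu\binom{5(n+m)}{\nu}$.

*Step 3: the error bound.* We pass from gradients to distances in the usual way, cf. Li, Mordukhovich, and Phạm (2015). Put $g:=\max_ig_i$. Let $z'$ range over a bounded set, with $g(z')$ positive and small. By Step 2 and Carathéodory's theorem, every convex combination $h$ of the gradients of the functions attaining $g(z')$ satisfies
$$\|h\|_2\ge g(z')^{\Delta/(\Delta+1)}/C.\tag{7}$$

Put $\psi:=\max\{g,0\}^{1/(\Delta+1)}$, and fix $0<\tau<1/(C(\Delta+1))$. For the point $z$ from Step 1, let $z'$ minimize $\psi+\tau\|\cdot-z\|_2$ over $\mathbb R^N$. Then $\psi(z')\le\psi(z)$ and $\|z'-z\|_2\le\psi(z)/\tau$, and both bounds are small. If $g(z')$ were positive, the first-order optimality condition at $z'$ would contradict (7). So $z'$ solves the system, and
$$\operatorname{dist}((x,y),M)\le C\varepsilon^{1/(2\Delta+2)}.$$
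Finally, $\binom a\nu\le(3a/\nu)^\nu$ gives $2\Delta+2\le(C_0\rho)^\nu$ for an absolute constant $C_0$. ∎

**Remark 5.3.** For affine data, the best exponent therefore has order $m^n$ for fixed $n$, order $n^m$ for fixed $m\ge2$, and size $2^{\Theta(n)}$ for $n=m$. These bounds do not depend on the number of constraints.

## 6 Conclusions

The known counterexamples to partial calmness for lower level problems of type (1) reflect a loss in the exponent. Under Slater's condition, polynomial $c$ and $B$ always admit an exact fractional penalty, and one exponent serves all Lipschitzian right-hand sides. We determined the order of this exponent for every fixed number of leader variables and its exact value for a single one. For affine data, we determined it in all dimensions with $m\ge2$, up to a constant factor in the base. The exact value for $n\ge2$ remains open. We also do not know whether the polynomial growth in $n$ from Remark 5.3 persists when $A$ is merely Lipschitz continuous.
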